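# REFINING INSTEAD OF REPLICATING: A POISSON-TAIL THRESHOLD FOR ESTIMATING THE EFFICIENT SET OF A STRICTLY CONVEX PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the estimated efficient set of a multi-objective simulation optimization problem converges when the discretization is refined and the number $n$ of replications per point stays fixed. We consider strictly convex objectives, $m$ evenly spread points, and additive i.i.d. errors with a positive log-concave density. If the efficient set has empty interior, its expected Hausdorff distance to the estimate vanishes if and only if the probability of underestimating an objective by more than $z$ decays faster than $e^{-Cz\log z}$ for every $C$. At the critical, Poisson-like decay, the estimate converges to an explicit enlargement of the efficient set. For normal errors, spherical quadratic objectives whose minimizers span a lower-dimensional interior simplex, and $\log n=o(\log m)$, we determine the error asymptotically, including its constant. For fixed $n$, it has order $(\log\log m)^{1/2}(\log m)^{-1/4}$.

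## 1 INTRODUCTION

We study a simulation optimization problem with $k\ge2$ objectives,

$$\text{Problem } M\text{:}\quad \text{minimize } f(x)=(f_1(x),\ldots,f_k(x))\quad\text{s.t.}\quad x\in\mathcal X\subset\mathbb R^q,$$

where $f$ is available only through noisy replications. Let $\mathcal E$ be its efficient set. Given a design $\mathcal X_m\subset\mathcal X$ of $m$ points, average $n$ replications at each point, and let $\hat{\mathcal E}_m(n)$ consist of the points whose averages are non-dominated. Let $\mathcal E_m$ be the set this procedure returns without noise. Write

$$d(A,B)=\sup_{x\in A}\inf_{x'\in B}\|x-x'\|,\qquad \mathbb H(A,B)=\max\{d(A,B),d(B,A)\},$$

and let $t=d(\mathcal X,\mathcal X_m)$ be the dispersion of the design.

Ondes and Hunter (2021) split the error into a deterministic and a stochastic part,

$$\mathrm E[\mathbb H(\mathcal E,\hat{\mathcal E}_m(n))]\le \mathbb H(\mathcal E,\mathcal E_m)+\mathrm E[\mathbb H(\mathcal E_m,\hat{\mathcal E}_m(n))].\tag{1}$$

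This split suggests that adding points reduces the first term, while only adding replications reduces the second. Indeed, under unbounded noise and fixed $n$, the largest estimation error on the design diverges as $m$ grows. We ask: *does $\hat{\mathcal E}_m(n)$ nevertheless converge to $\mathcal E$ as $m\to\infty$, even when $n=1$?* We answer under the following assumption.

**Assumption 1** The problem, designs, and errors satisfy these conditions.

1. The set $\mathcal X$ is compact and convex with nonempty interior. Each $f_i$ is continuous and strictly convex.
2. There are $\gamma,C_0>0$ such that, for every large $m$, $\mathcal X$ has a Borel partition into cells $Q$ of positive volume and diameter at most $C_0m^{-\gamma}$, each satisfying $C_0^{-1}m\operatorname{vol}(Q)\le|\mathcal X_m\cap Q|\le C_0m\operatorname{vol}(Q)$.
3. A replication of objective $i$ at $x$ returns $f_i(x)-\zeta$. The errors $\zeta$ are i.i.d. across points, objectives, and replications, with mean zero and a positive log-concave density on $\mathbb R$.

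Part 2 holds if the dispersion and the minimum spacing both have order $m^{-1/q}$. It also holds almost surely for i.i.d. uniform points. In both cases, take the Voronoi cells of a maximal $m^{-\gamma}$-separated subset of $\mathcal X$ with $\gamma<1/q$, and count by volume or by Chernoff's bound. Part 3 excludes common random numbers. Errors that differ across objectives only in scale are covered by rescaling the objectives.

For rates, we use a $k$-objective version of the model of Ondes and Hunter (2021).

**Assumption 2** The following conditions also hold.

1. We have $2\le k\le q$ and $f_i(x)=b_i+a_i\|x-x_i^*\|^2$, where $a:=\min_i a_i>0$ and $x_1^*,\ldots,x_k^*\in\operatorname{int}(\mathcal X)$ are affinely independent.
2. The errors are normal with variance $\sigma^2>0$.

## 2 THE MAIN RESULTS

For two spherical quadratics, Ondes and Hunter (2021) show that the first term in (1) is $O(\sqrt t)$ and leave the second open. Ondes and Hunter (2023) develop the deterministic analysis, and Ondes and Hunter (2025) balance $m$ against $n$ for a different performance indicator. Single-objective analyses of this tradeoff appear in Yakowitz et al. (2000) and Chia and Glynn (2013).

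The closest precedent we know for our question concerns one objective. There, the point with the best single observation approaches optimality if the noise is *stable*, meaning that $\mathrm P(\zeta>z+\delta)/\mathrm P(\zeta>z)\to0$ as $z\to\infty$ for each $\delta>0$ (Rubinstein and Weissman 1979; see Devroye and Krzyżak 2002). Define

$$\Psi_1(z):=-\log\mathrm P(\zeta>z).$$

For log-concave errors, stability means $\Psi_1(z)/z\to\infty$. With two or more objectives, stability is not enough. The threshold moves to $z\log z$, the order of the logarithm of a Poisson tail.

**Theorem 1** *Let Assumption 1 hold and fix $n\ge1$. If*

$$\lim_{z\to\infty}\frac{\Psi_1(z)}{z\log z}=\infty,\tag{2}$$

*then $\mathrm E[\mathbb H(\mathcal E,\hat{\mathcal E}_m(n))]\to0$ as $m\to\infty$. If $\mathcal E$ has empty interior in $\mathbb R^q$, then (2) is also necessary.*

The interior is empty under part 1 of Assumption 2, where $\mathcal E=\operatorname{conv}\{x_1^*,\ldots,x_k^*\}$.

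When the limit in (2) is finite, the estimate still converges, and we can identify its limit. For $w\in[0,\infty)^k$, let

$$G(x,w):=w\cdot f(x)-\min_{x'\in\mathcal X}w\cdot f(x').$$

Let $\Theta=\{\theta\in[0,1]^k:\max_i\theta_i=1\}$, and for $\kappa\ge0$ define

$$\mathcal E^{\kappa}:=\Big\{x\in\mathcal X:\ \kappa\,G(x,\theta)\le\textstyle\sum_i\theta_i-1\text{ for some }\theta\in\Theta\Big\}.$$

**Theorem 2** *Let Assumption 1 hold, fix $n\ge1$, and suppose $\Psi_1(z)/(z\log z)\to\alpha\in[0,\infty)$. Then $\mathrm E[\mathbb H(\mathcal E^{n\alpha},\hat{\mathcal E}_m(n))]\to0$ as $m\to\infty$.*

Note that $\mathcal E^0=\mathcal X$. For example, the error density proportional to $\exp(-|z|\sqrt{\log(e+|z|)})$ is log-concave and stable, but has $\alpha=0$. For this noise, the best observation of each objective locates its minimizer, while $\hat{\mathcal E}_m(n)$ fills the whole feasible set.

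For two spherical quadratics with $a_1=a_2=a$ and $\alpha>0$, the limit is a union of closed balls centered on $\mathcal E$:

$$\mathcal E^{n\alpha}=\mathcal X\cap\bigcup_{0\le\lambda\le1}B\left((1-\lambda)x_1^*+\lambda x_2^*,\ \sqrt{\frac{\min\{\lambda,1-\lambda\}}{an\alpha}}\right).$$

If these balls are feasible, the Hausdorff error tends to $(2an\alpha)^{-1/2}$.

Normal errors satisfy (2). For them we obtain the exact asymptotic error, and $n$ may also grow.

**Theorem 3** *Let Assumptions 1 and 2 hold. Let $m\to\infty$ with $n=n(m)\ge1$ and $\log n=o(\log m)$. Define*

$$r_{m,n}:=\left(\frac{(k-1)\,\sigma\,\log\big(\log m+\sqrt{n\log m}\big)}{a\sqrt{2n\log m}}\right)^{1/2}.$$

*Then $\mathbb H(\mathcal E,\hat{\mathcal E}_m(n))/r_{m,n}\to1$ in $L^1$.*

Controlling all estimation errors simultaneously gives a stochastic bound of order $(n^{-1}\log m)^{1/4}$, which increases with $m$. In the regime of Theorem 3, the true order instead decreases with $n\log m$. The next result applies this to (1) and gives a bound valid for every $n$.

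**Corollary 4** *Let Assumptions 1 and 2 hold. In the regime of Theorem 3, $\mathrm E[\mathbb H(\mathcal E_m,\hat{\mathcal E}_m(n))]\sim r_{m,n}$. Moreover, there is a constant $C$ such that, for all $m\ge3$ and $n\ge1$,*

$$\mathrm E[\mathbb H(\mathcal E,\hat{\mathcal E}_m(n))]\le C\left(\sqrt t+\frac{\sqrt{\log(n\log m)}}{(n\log m)^{1/4}}\right).$$

*In particular, the expected error vanishes as $m\to\infty$, uniformly in $n$.*

## 3 PROOFS

An i.i.d. sample with independent continuous coordinates has on average order $(\log m)^{k-1}$ non-dominated points (Barndorff-Nielsen and Sobel 1966). Hausdorff convergence requires every non-dominated point to lie near $\mathcal E$, and this growing count produces the logarithm in (2). The exponential coordinates used below, and the localization of their sum near $\log m$, come from the i.i.d. theory (Bai et al. 2005; Fill and Naiman 2020).

### 3.1 Preliminaries

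Write $L=\log m$ and $\hat{\mathcal E}=\hat{\mathcal E}_m(n)$. Positive constants $c,C$ do not depend on $m$ and may change between occurrences. Inequalities and scalar functions act on vectors coordinatewise, and $\mathbf 1=(1,\ldots,1)$.

For nonzero $w\ge0$, let $x_w$ be the unique minimizer of $w\cdot f$. The map $w\mapsto x_w$ is continuous. By weighted-sum scalarization and strict convexity, its range is $\mathcal E$. Thus $\mathcal E$ is compact, and $\{x_w:w>0\}$ is dense in it.

By Assumption 1, each nonempty relatively open subset of $\mathcal X$ eventually contains a fixed positive fraction of the design. By compactness, for each $\delta>0$ there is $p>0$ such that, for large $m$,

$$|\{x\in\mathcal X_m:\|f(x)-f(x')\|_\infty\le\delta\}|\ge pm\quad\text{for all }x'\in\mathcal X.\tag{3}$$

Write the sample mean at $x$ as $Y(x)=f(x)-Z(x)$, and let $Z$ denote a generic copy of $Z(x)$. Set

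$$\Psi(z)=-\log\mathrm P(Z_1>z),\qquad\psi=\Psi',\qquad S(z)=\textstyle\sum_i\Psi(z_i).$$

Convolutions and tail integrals preserve log-concavity (Prékopa 1973). Hence $\Psi$ is convex, and $\psi$ is positive, continuous, and nondecreasing. The variables $\Psi(Z_i)$ are independent standard exponentials, so $S(Z)$ has density $s^{k-1}e^{-s}/(k-1)!$.

For $y\in\mathbb R^k$ and $A\subseteq\mathcal X$, define

$$\Phi_y(x)=S(f(x)-y),\qquad\Lambda_A(y)=\sum_{x\in A\cap\mathcal X_m}e^{-\Phi_y(x)},\qquad\Lambda=\Lambda_{\mathcal X}.$$

Since $\mathrm P(Y(x)\le y)=e^{-\Phi_y(x)}$, the quantity $\Lambda(y)$ is the expected number of sample means below $y$.

**Lemma 5** *The following bounds hold.*

*(a) For $x\in\mathcal X_m$, $\mathrm P(x\in\hat{\mathcal E}\mid Y(x))\le e^{1-\Lambda(Y(x))}$.*

*(b) If $\mu_A(\eta):=\sum_{x\in A\cap\mathcal X_m}\mathrm P(\Lambda(Y(x))\le\eta)>0$, then $\mathrm P(\hat{\mathcal E}\cap A=\emptyset)\le2\eta+4/\mu_A(\eta)$.*

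*(c) For every $y$, $\mathrm P(\hat{\mathcal E}\cap A=\emptyset)\le e^{-\Lambda(y)}+\Lambda_{\mathcal X\setminus A}(y)$.*

*Proof.* Given $Y(x)=y$, the probability that $x$ is non-dominated is $\prod_{x'\ne x}(1-e^{-\Phi_y(x')})$. This lies between $1-\Lambda(y)$ and $e^{1-\Lambda(y)}$, which proves (a).

For (b), the number of design points in $A$ with $\Lambda(Y(x))\le\eta$ is a sum of independent indicators with mean $\mu=\mu_A(\eta)$. By Chebyshev's inequality, it exceeds $\mu/2$ except with probability $4/\mu$. The expected number of these points that are dominated is at most $\eta\mu$. By Markov's inequality, fewer than $\mu/2$ are dominated except with probability $2\eta$.

For (c), except with the stated probability, some sample mean lies below $y$ and all such means come from $A$. A minimal one is non-dominated in the whole sample. ∎

**Lemma 6** *Fix $n$ and let $z\to\infty$. Then $\Psi(z)\sim n\Psi_1(z)$. If $\Psi(z)/(z\log z)\to\infty$, then $\psi(z)/\log\Psi(z)\to\infty$. If $\Psi(z)/(z\log z)\to\kappa<\infty$, then $\psi(z)/\log z\to\kappa$ and $\log\Psi(z)\sim\log z$.*

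*Proof.* Requiring all $n$ errors to exceed $z$ gives the first inequality below, and convexity of $\Psi_1$ gives the second:

$$e^{-n\Psi_1(z)}\le\mathrm P(Z_1>z)\le\mathrm P\Big(\textstyle\sum_{j=1}^n\Psi_1(\zeta_j)>n\Psi_1(z)\Big)=e^{-(1+o(1))n\Psi_1(z)}.$$

The last step is the tail of a sum of $n$ standard exponentials.

For large $z$, convexity gives $\psi(z)\ge\Psi(z)/(2z)$. The function $u/\log u$ is eventually increasing. Hence, if $\Psi(z)\ge Kz\log z$ eventually, then $\liminf\psi/\log\Psi\ge K/2$. This proves the second claim.

The last claim follows from

$$2[\Psi(z)-\Psi(z/2)]/z\le\psi(z)\le[\Psi(2z)-\Psi(z)]/z$$

and the fact that $\Psi$ grows at least linearly. ∎

Because $\mathcal X$ is compact, $\mathrm E[\mathbb H(\mathcal K,\hat{\mathcal E})]\to0$ for a nonempty compact $\mathcal K\subseteq\mathcal X$ once we verify two properties.

- *Exclusion:* every point outside $\mathcal K$ has a neighborhood that $\hat{\mathcal E}$ misses with probability tending to one.
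- *Coverage:* every neighborhood of every point in a dense subset of $\mathcal K$ meets $\hat{\mathcal E}$ with probability tending to one.

### 3.2 Proof of Theorem 1

**Exclusion.** Assume (2) and let $x_0\notin\mathcal E$. The midpoint of $x_0$ and a point dominating it is strictly better than $x_0$ in every objective. Hence there are a neighborhood $A$ of $x_0$ and $\delta,p>0$ such that, for large $m$, at least $pm$ design points $x'$ satisfy $f(x')\le f(x)-\delta\mathbf 1$ for all $x\in A$. Therefore

$$\Lambda(f(x)-z)\ge pm\,e^{-S(z-\delta\mathbf 1)},\qquad x\in A.$$

Suppose $S(z)\le L+k\log L$. We claim that $S(z-\delta\mathbf 1)\le L-2\log L$ for large $m$. This is immediate if $S(z-\delta\mathbf 1)\le L/2$. Otherwise $\Psi(z_i-\delta)\ge L/(2k)$ for some $i$, and Lemma 6 gives

$$S(z)-S(z-\delta\mathbf 1)\ge\delta\psi(z_i-\delta)\ge(k+2)\log L.$$

The claim follows, and it yields $\Lambda(f(x)-z)\ge pL^2$. Since $\mathrm P(S(Z)>L+k\log L)=O(1/(mL))$, Lemma 5(a) gives

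$$\mathrm P(\hat{\mathcal E}\cap A\ne\emptyset)\le O(1/L)+me^{1-pL^2}\to0.$$

**Coverage.** Let $w>0$ with $\sum_iw_i=1$, and let $A$ be an open neighborhood of $x_w$. Choose $\delta>0$ with $G(x,w)\ge2\delta$ outside $A$.

Let $z$ maximize $w\cdot z$ subject to $S(z)\le L-\log L$. A maximizer exists because $w>0$ and the feasible coordinates are bounded above. The constraint is active, and the Lagrange condition gives $\psi(z)=\tau w$. Some $\Psi(z_i)$ is at least $L/(2k)$, so $\tau/\log L\to\infty$ by Lemma 6.

Put $y=f(x_w)+\delta\mathbf 1-z$. By (3), $\Lambda(y)\ge pL$. For $x\notin A$, convexity gives

$$\Phi_y(x)\ge S(z)+\tau(G(x,w)-\delta)\ge L-\log L+\tau\delta.$$

Thus $\Lambda_{\mathcal X\setminus A}(y)\le Le^{-\tau\delta}\to0$, and Lemma 5(c) proves coverage.

**Necessity.** Suppose (2) fails. By Lemma 6, there are $s_j\to\infty$ with $\Psi(2s_j)\le Cs_j\log s_j$. Convexity and the at least linear growth of $\Psi$ give $\psi(s_j)\le C\log\Psi(s_j)$.

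Consider $m=\lfloor e^{\Psi(s_j)/2}\rfloor$. Along this sequence, $S(z)\le2L$ implies $z\le s_j\mathbf 1$, and hence $\psi(z)/\log L\in[0,C]^k$. The event

$$V=\{0\le S(Z)-L-\tfrac12\log L\le1\}$$

has probability at least $cL^{k-3/2}/m\ge c\sqrt L/m$.

Partition $[0,C]^k$ into finitely many boxes on each of which $G(x,\cdot)$ oscillates by at most $1/8$, uniformly in $x$. Along a subsequence, one fixed box contains $\psi(Z)/\log L$ on an event $V'\subseteq V$ of probability at least $c\sqrt L/m$. Fix $w$ in that box.

The set $\{x:G(x,w)<1/8\}$ is nonempty and relatively open. Since $\mathcal E$ is closed with empty interior, this set contains a ball $A$ at positive distance from $\mathcal E$. Convexity of $\Psi$ gives, for all $x$ and $z$,

$$\log\Lambda(f(x)-z)\le L-S(z)+G(x,\psi(z)).$$

As $G(x,\cdot)$ is positively homogeneous, $\Lambda(f(x)-Z)\le L^{-1/4}$ on $V'$ for all $x\in A$. Therefore $\mu_A(L^{-1/4})\ge c\sqrt L$. By Lemma 5(b), $\hat{\mathcal E}$ meets $A$ with probability tending to one along the subsequence. ∎

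### 3.3 Proof of Theorem 2

Let $\kappa=n\alpha$ and $J(x,\theta)=\sum_i\theta_i-1-\kappa G(x,\theta)$. For $z$ with $S(z)\le2L$, put

$$u_i=\Psi(z_i),\qquad\theta_i(z)=\frac{\log(1+u_i)}{\log L}.$$

Uniformly over these $z$ and over $s$ in a fixed bounded interval,

$$\psi(z_i+s)=(\kappa\theta_i(z)+o(1))\log L.$$

For large $z_i$, this follows from Lemma 6. For $z_i$ bounded above, both $\psi(z_i+s)$ and $\log(1+u_i)$ are bounded. Integrating in $s$ gives

$$\Phi_{f(x)-z}(x')=S(z)+\big(\kappa\,\theta(z)\cdot(f(x')-f(x))+o(1)\big)\log L.$$

Now sum $e^{-\Phi_{f(x)-z}(x')}$ over the design. For the lower bound, apply (3) at a minimizer of $\theta(z)\cdot f$ with arbitrarily small $\delta$. We obtain

$$\log\Lambda(f(x)-z)=L-S(z)+\big(\kappa G(x,\theta(z))+o(1)\big)\log L,\tag{4}$$

uniformly for $x\in\mathcal X$ and $S(z)\le2L$.

**Exclusion.** A point outside $\mathcal E^\kappa$ has a neighborhood $A$ with $\sup_{A\times\Theta}J<0$. By Lemma 5(a), it suffices to show that $m\,\mathrm E[e^{-\Lambda(f(x)-Z)}]\to0$ uniformly on $A$.

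The event $S(Z)>2L$ has probability $o(1/m)$. On $S(Z)<L/2$, equation (4) gives $\Lambda\ge m^{1/3}$. Both contributions vanish.

In the remaining range, $\max_i\theta_i(Z)=1+o(1)$. Fix a finite $\varepsilon$-net of $\Theta$. For large $m$, $\theta(Z)$ is within $2\varepsilon$ of a net point $\theta$, and we may relabel so that $\theta_1=1$. On this event, $u_i\le L^{\theta_i+2\varepsilon}$ for $i\ge2$, and (4) gives

$$\Lambda\ge me^{-S}L^g,\qquad g=\kappa G(x,\theta)-C\varepsilon.$$

The joint density of $(S,u_2,\ldots,u_k)$ is $e^{-S}$ on its support. The contribution of this net point is therefore at most

$$\prod_{i\ge2}L^{\theta_i+2\varepsilon}\int_{\mathbb R}me^{-s}\exp(-me^{-s}L^g)\,ds\le L^{J(x,\theta)+C\varepsilon}.$$

Here $C$ does not depend on $\varepsilon$, so this vanishes when $\varepsilon$ is small.

**Coverage.** We first check that the points with $\max_\Theta J(x,\cdot)>0$ are dense in $\mathcal E^\kappa$. For $\kappa=0$, take $\theta=\mathbf 1$. For $\kappa>0$, suppose $J(x,\theta)\ge0$. If $\sum_i\theta_i>1$, the concave function $J(\cdot,\theta)$ is positive at $x_\theta$, and hence at points arbitrarily close to $x$. Otherwise $\theta$ is a coordinate vector and $x=x_\theta$. This point is a limit of points $x_{\theta'}$ with $\theta'\in\Theta$ and $\sum_i\theta_i'>1$.

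Now let $J(x_0,\theta)>3\varepsilon>0$. After relabeling and perturbing, assume $\theta_1=1$ and $0<\theta_i<1$ for $i\ge2$. Put $g=\kappa G(x_0,\theta)$, and let $A$ be any neighborhood of $x_0$ on which $\kappa G(\cdot,\theta)\le g+\varepsilon$. The event

$$L^{\theta_i}\le\Psi(Z_i)\le2L^{\theta_i}\ \ (i\ge2),\qquad0\le S(Z)-L-(g+3\varepsilon)\log L\le1$$

has probability at least $cL^{J(x_0,\theta)-3\varepsilon}/m$. On it, $\theta(Z)\to\theta$ uniformly, so (4) gives $\Lambda(f(x)-Z)\le L^{-\varepsilon}$ for $x\in A$ and large $m$. Hence $\mu_A(L^{-\varepsilon})\to\infty$, and Lemma 5(b) applies. ∎

### 3.4 Proof of Theorem 3

Rescale the objectives so that $\sigma=1$. Constants are now also independent of $n$, though they may depend on a fixed $\varepsilon\in(0,1/4)$. Define

$$\beta=\sqrt{2nL},\qquad R=\beta/n,\qquad N=\big(\beta(1+R)\big)^{k-1},\qquad r^2=\frac{\log N}{a\beta}.$$

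Then $r\sim r_{m,n}$ and $\log N=o(L)$. Also

$$n+\beta=m^{o(1)},\qquad\sqrt n=o(\beta),\qquad nr^2=o(\beta),\qquad r\to0,\qquad\beta r^2\to\infty.\tag{5}$$

In particular, the design cells have diameter $o(r)$.

Here $\Psi(z)=\Psi_1(\sqrt n z)$. The standard normal hazard rate $\Psi_1'$ maps $\mathbb R$ onto $(0,\infty)$. It satisfies $\Psi_1'(s)\ge s$, $0<\Psi_1''<1$, $\Psi_1''(s)\to1$ as $s\to\infty$, and $\Psi_1'=\sqrt{2\Psi_1}+O(1)$ uniformly on $\mathbb R$. Consequently,

$$\psi(s)\ge ns,\qquad0<\psi'<n,\qquad\|\psi(z)\|=\sqrt{2nS(z)}+O(\sqrt n).\tag{6}$$

**Step 1: Locating the points that contribute to $\Lambda(y)$.** Let $x(y)$ minimize the strictly convex function $\Phi_y$ on $\mathcal X$. Put $\varphi(y)=\Phi_y(x(y))$ and $w=w(y)=\psi(f(x(y))-y)$. First-order optimality gives

$$x(y)=x_w=\frac{\sum_iw_ia_ix_i^*}{\sum_iw_ia_i}\in\mathcal E.$$

We have $G(x,w)=(\sum_iw_ia_i)\|x-x_w\|^2$, and $\Psi$ is convex with an $n$-Lipschitz derivative. Therefore

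$$\Phi_y(x)-\varphi(y)\ge a\|w\|\,\|x-x(y)\|^2+\frac{\|\psi(f(x)-y)-w\|^2}{2n}.\tag{7}$$

Let $\mathcal Y=\{y:y_i\ge\min_{\mathcal X}f_i-2R\text{ for all }i\}$. For $y\in\mathcal Y$, the functions $\Phi_y$ and $\psi(f(\cdot)-y)$ have Lipschitz constants $O(n+\beta)$. They thus oscillate by $o(1)$ on every design cell. Uniformly on $\mathcal Y$, it follows that

$$\Lambda(y)\asymp m\int_{\mathcal X}e^{-\Phi_y},\qquad\Lambda(y)=m^{1+o(1)}e^{-\varphi(y)}.\tag{8}$$

For the lower bound in the second relation, integrate over $B(x(y),1/(n+\beta))$.

If $\Phi_y(x)\ge\varphi(y)+K$, convexity gives $\Phi_y\big(x(y)+\varepsilon(x-x(y))\big)\le\Phi_y(x)-(1-\varepsilon)K$. A change of variables yields

$$\int_{\{\Phi_y\ge\varphi(y)+K\}}e^{-\Phi_y}\le\varepsilon^{-q}e^{-(1-\varepsilon)K}\int_{\mathcal X}e^{-\Phi_y}.\tag{9}$$

Suppose $y\in\mathcal Y$ and $\Lambda(y)\le3L$. Then $\varphi(y)\ge(1-o(1))L$ by (8). By (6), $\|\psi(f(x)-y)\|\ge(1-o(1))\beta$ for every $x\in\mathcal X$. Differentiating $\Lambda$, we get for large $m$

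$$\mathbf 1\cdot\nabla\Lambda(y)\ge\tfrac12\beta\Lambda(y).\tag{10}$$

For the same $y$, apply (7)–(9) to the cells meeting $\mathcal X\setminus B(x(y),sr)$. For large $m$ and all $s\ge1$, this gives

$$\Lambda_{\mathcal X\setminus B(x(y),sr)}(y)\le CN^{-(1-2\varepsilon)s^2}\Lambda(y).\tag{11}$$

We can also prescribe $w(y)$. For $w>0$, define

$$y(w)=f(x_w)-\psi^{-1}(w).$$

First-order optimality shows that $x(y(w))=x_w$ and $w(y(w))=w$, so this map is injective. If $v>0$ is a unit vector and $0<\tau\le2\beta$, then $y(\tau v)\in\mathcal Y$ by (6). Equations (6) and (8) give, uniformly,

$$\Lambda(y(\tau v))=m^{1-(\tau/\beta)^2+o(1)}.$$

The left side is continuous and strictly decreasing in $\tau$. It therefore takes each value in $[1/\log N,\log N]$ at a unique $\tau$, and $\tau=(1+o(1))\beta$ uniformly in $v$.

**Step 2: Upper bound on $d(\hat{\mathcal E},\mathcal E)$.** Except with probability $O(1/m)$, every error satisfies $|Z_i(x)|\le2R$, and every $x\in\hat{\mathcal E}$ satisfies $\Lambda(Y(x))\le3L$. These statements follow from the normal tail bound and Lemma 5(a).

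When $\|f(x)-y\|_\infty\le2R$, the vector $y$ lies in a box $\mathcal Y_0\subset\mathcal Y$ that does not depend on $x$ and has side lengths $O(1+R)$. The density of $Y(x)$ at such $y$ is

$$e^{-\Phi_y(x)}\prod_i\psi(f_i(x)-y_i)\le C\beta^ke^{-\Phi_y(x)}.$$

Since $x(y)\in\mathcal E$, Lemma 5(a) and (11) give

$$\mathrm P(d(\hat{\mathcal E},\mathcal E)>sr)\le\frac Cm+C\beta^kN^{-(1-2\varepsilon)s^2}\int_{\mathcal Y_0\cap\{\Lambda\le3L\}}\Lambda e^{-\Lambda}\,dy.$$

Along each line parallel to $\mathbf 1$, $\Lambda$ is increasing, and (10) bounds the integral on that line by $C/\beta$. The projection of $\mathcal Y_0$ onto $\mathbf 1^\perp$ has volume $O((1+R)^{k-1})$. Hence

$$\mathrm P(d(\hat{\mathcal E},\mathcal E)>sr)\le C/m+CN^{1-(1-2\varepsilon)s^2},\qquad s\ge1.\tag{12}$$

**Step 3: Upper bound on $d(\mathcal E,\hat{\mathcal E})$.** Fix $s$ with $(1-2\varepsilon)s^2>1$. Choose an $\varepsilon r$-net of $\mathcal E$ consisting of $O(r^{-(k-1)})$ points $x_v$ with $v>0$ and $\|v\|=1$. For each one, choose $\tau$ with $\Lambda(y(\tau v))=\log N$. Lemma 5(c) and (11) show that $\hat{\mathcal E}$ misses $B(x_v,sr)$ with probability $O(1/N)$. Since $N\ge\beta^{k-1}$ and $\beta r^2\to\infty$,

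$$\mathrm P(d(\mathcal E,\hat{\mathcal E})>(s+\varepsilon)r)\le C(\beta r)^{-(k-1)}=o(r).$$

All distances are at most $\operatorname{diam}(\mathcal X)$. Combining this bound with the integral of (12) gives

$$\mathrm E\big[(\mathbb H(\mathcal E,\hat{\mathcal E})/r-s-\varepsilon)_+\big]\to0.\tag{13}$$

Here $s+\varepsilon$ can be taken arbitrarily close to one.

**Step 4: Lower bound.** We show that $\hat{\mathcal E}$ meets

$$A=\{x\in\mathcal X:d(\{x\},\mathcal E)>(1-2\varepsilon)r\}$$

with probability tending to one. Fix a nonempty relatively open set $\Omega$ of positive unit vectors $v$ whose coordinates are bounded away from zero and which satisfy $\sum_iv_ia_i\le(1+\varepsilon)a$. Define the continuous function $\tau(v)$ by $\Lambda(y(\tau(v)v))=1/\log N$, and let

$$W=\{\tau v:v\in\Omega,\ \tau(v)\le\tau\le\tau(v)+n/\beta\}.$$

On $W$, we have $\|w\|\sim\beta$ and $\Lambda(y(w))\le1/\log N$. Also $\operatorname{vol}(W)\ge cn\beta^{k-2}$.

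We first bound the volume of $y(W)$. Differentiation gives

$$-Dy(w)=\frac{2}{\sum_iw_ia_i}\,\Gamma(w)+\operatorname{diag}\left(\frac1{\psi'(\psi^{-1}(w_i))}\right),$$

where $\Gamma(w)$ is the Gram matrix of the vectors $a_i(x_w-x_i^*)$. By affine independence and compactness of $\mathcal E$, this matrix has $k-1$ eigenvalues bounded away from zero. The diagonal matrix is at least $I/n$. Thus

$$|\det Dy(w)|\ge cn^{-1}(\beta^{-1}+n^{-1})^{k-1},$$

and injectivity gives

$$\operatorname{vol}(y(W))\ge cN\beta^{-k}.\tag{14}$$

Next we bound the density of sample means coming from $A$. Fix $w=\tau v\in W$, and put $w^0=\tau(v)v$ and $y^0=y(w^0)$. Wherever $\psi\ge c\beta$, we have $\psi'\ge n/2$ for large $m$. Hence $0\le y^0-y(w)\le(2/\beta)\mathbf 1$.

By (9), there is a constant $K$ such that $D=\{x:\Phi_{y^0}(x)\le\varphi(y^0)+K\}$ carries at least half of $\int_{\mathcal X}e^{-\Phi_{y^0}}$. By (7), every $x\in D$ satisfies

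$$\|x-x_v\|=O(\beta^{-1/2})=o(r),\qquad\psi(f(x)-y^0)=w^0+O(\sqrt n).$$

Since $k\le q$, there is a unit vector $\nu$ orthogonal to the affine hull of $\mathcal E$. Let $\rho=(1-\varepsilon)r$. For large $m$, the translate $D+\rho\nu$ is feasible, and all cells meeting it lie in $A$. For $x\in D$,

$$[f_i(x+\rho\nu)-y_i(w)]-[f_i(x)-y_i^0]=a_i\rho^2+o(r^2).$$

By (5) and (6), $\psi=\beta v_i+o(\beta)$ throughout the interval between the two bracketed arguments. In particular, $\psi\ge c\beta$ there. Since $(1+\varepsilon)(1-\varepsilon)^2<1-\varepsilon$, we obtain for large $m$

$$\Phi_{y(w)}(x+\rho\nu)\le\Phi_{y^0}(x)+(1-\varepsilon)\log N.$$

Sum the densities of $Y(x')$ at $y(w)$ over the design points $x'$ in cells meeting $D+\rho\nu$. By Assumption 1 and (8), the sum is at least

$$c\beta^kN^{\varepsilon-1}\,m\int_De^{-\Phi_{y^0}}\ge\frac{c\beta^kN^{\varepsilon-1}}{\log N}.$$

This bound is uniform in $w\in W$. Integrating over $y(W)$ and using (14) gives

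$$\mu_A(1/\log N)\ge cN^\varepsilon/\log N\to\infty.$$

By Lemma 5(b), $\mathrm P(\mathbb H(\mathcal E,\hat{\mathcal E})>(1-2\varepsilon)r)\to1$. Together with (13), this proves the theorem. ∎

### 3.5 Proof of Corollary 4

Let $\eta=\max_{x\in\mathcal X_m}\|Z(x)\|_\infty$. Suppose $x\in\hat{\mathcal E}$ is at distance $\rho$ from the simplex $\mathcal E$. Projecting $x$ onto $\mathcal E$ improves each objective by at least $a\rho^2$. A design point within $t$ of the projection does not dominate $x$ in the sample, so $a\rho^2\le Ct+2\eta$.

Conversely, take $x_w\in\mathcal E$ with $\sum_iw_i=1$, and a design point $x'$ within $t$ of it. Some $x\in\hat{\mathcal E}$ has $Y(x)\le Y(x')$, so $a\|x-x_w\|^2\le G(x,w)\le Ct+2\eta$. Therefore

$$\mathbb H(\mathcal E,\hat{\mathcal E})\le C\sqrt{t+\eta}.$$

The noiseless case gives $\mathbb H(\mathcal E,\mathcal E_m)\le C\sqrt t$. Since $t\le C_0m^{-\gamma}$, this is $o(r_{m,n})$ in the regime of Theorem 3. The first claim follows from the triangle inequality.

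For all $m\ge3$ and $n\ge1$, the normal maximal inequality gives

$$\mathrm E[\mathbb H(\mathcal E,\hat{\mathcal E})]\le C\big(\sqrt t+(L/n)^{1/4}\big).$$

Suppose the ratio of the expected error to the expression in parentheses in the corollary diverges along a sequence of pairs $(m,n)$. The last display then forces $\log(nL)/L\to0$. Thus $m\to\infty$ and $\log n=o(\log m)$. Theorem 3 shows that the ratio is bounded along such a sequence, a contradiction. ∎

## 4 CONCLUDING REMARKS

Under Assumption 1, and for efficient sets with empty interior, refinement alone gives consistency exactly when the tail of underestimation is lighter than every Poisson-type tail. Under Assumption 2 with $\log n=o(\log m)$, we also identify the stochastic term in (1) asymptotically. The rate for fixed $n$ is logarithmic, so these results do not recommend single replications as a use of a fixed budget. We have not treated correlated errors or determined the exact constant when $n$ grows as a power of $m$.
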